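\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\rs}{\rho^\star}
\newcommand{\wh}{\widehat}

\title{\bf Quantum State Tomography for Mixed Tensor Networks\\ and All Polynomial Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured quantum state tomography (QST) rests on the expectation that a state with few parameters can be learned from few copies. For general mixed tensor networks, existing guarantees of this kind are in the Frobenius norm, which cannot separate states of high entropy. We prove the expectation in infidelity, and hence in the trace norm, for every polynomial model. If a density matrix is, up to normalization, a polynomial of degree $m$ in $P$ unknown parameters, then collective measurements on $O(P\log(1+m)/\epsilon)$ copies recover it to infidelity $\epsilon$. The bound does not depend on the Hilbert space dimension, the rank, the size of the parameters or any condition number, and it is stable under model error. It follows from a dimension-free bound on the local packing numbers of algebraic families of states in the Bures distance. For projected entangled-pair operators (PEPOs) of bond dimension $R$ on $n$ qudits of dimension $d$, we obtain the copy complexity $\Theta(nd^2R^4\log n/\epsilon)$, where the lower bound includes the logarithm. The theorem also covers networks with unknown graph, noisy circuits of any depth and thermal states of nonlocal Hamiltonians, and it gives the optimal rate for low-rank states without representation theory.
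\end{abstract}

\noindent\textbf{Keywords}: Quantum state tomography (QST), projected entangled-pair operators (PEPOs), Bures distance, Hilbert function, packing numbers, stable recovery, collective measurements.

\section{Introduction}

Quantum state tomography (QST) estimates an unknown density matrix $\rs$ from measurements on identical copies. For $n$ qudits of dimension $d$, this matrix has size $d^n\times d^n$. When its rank is at most $r$, the number of copies needed to reach infidelity $\epsilon$ is $\Theta(d^nr/\epsilon)$ \cite{haah,ow,yuen,psw,pstw}. This is the number of parameters divided by $\epsilon$. The optimal estimators exploit the unitary symmetry of the set of low-rank states, through Schur--Weyl duality or random purification.

Many-body models have far fewer parameters, but they lack this symmetry. For pure states, polynomial bounds are known for matrix product states \cite{cramer} and for outputs of small unitary circuits \cite{zhao}. For mixed states, polynomial bounds in the Frobenius norm were obtained for matrix product operators (MPOs) in \cite{qin24}; see \cite{review} for a survey. Qin and Zhu \cite{qz} studied projected entangled-pair operators (PEPOs), the two-dimensional analogue. For bond dimension $R$ and bounded factors, they give the bound $O(nd^2R^4\log(1+n)/\delta^2)$ for Frobenius error $\delta$, and they propose the corresponding parameter count for arbitrary networks.

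The Frobenius norm, however, says little about noisy many-body states. Every state of purity at most $\delta^2$ is within $\delta$ of the maximally mixed state, and local depolarizing noise of constant strength makes the purity exponentially small. Converting to the trace norm multiplies the number of copies by the rank, which can be $d^n$. It is hypothesized in \cite{qz} that this factor can be removed. The passage to the trace norm is also raised for MPOs in \cite{fanizza}.

Trace-norm results are available under further assumptions. Fanizza et al.\ \cite{fanizza} learn a class of MPOs from $\widetilde O(n^3)$ copies, provided that local marginals determine the state in a well-conditioned way. Hu et al.\ \cite{hu} treat a class of states prepared by shallow channel circuits. Without such assumptions, one can apply Euclidean covering bounds for varieties \cite{zk} at scale $\delta d^{-n/2}$ and then use the hypothesis selection of B\u adescu and O'Donnell \cite{bo}. For PEPOs with $d,R,\delta$ fixed, this gives $\widetilde O(n^5)$ copies. For classical distributions, parameter counting follows from bounds on sign patterns of polynomials \cite{gj,dl}. That argument relies on a common eigenbasis for all states in the model.

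\paragraph{Our contribution:} We show that parameter counting is valid for all polynomial models of mixed states, once copies may be measured jointly.

\begin{theorem}[informal version of Theorem~\ref{thm:main}]
Suppose that $\rs$ is proportional to $f(\theta)$, where $f$ is a known matrix-valued polynomial of degree $m$ in $P$ variables and $\theta$ is unknown. Then $O(P\log(1+m)/\epsilon)$ copies suffice for infidelity $\epsilon$, and $O(P\log(1+m)/\delta^2)$ copies suffice for trace-norm error $\delta$. The constants are universal.
\end{theorem}

\begin{theorem}[informal version of Corollary~\ref{cor:models} and Theorem~\ref{thm:lower}]
For PEPO states of bond dimension $R\ge2$ and arbitrary rank, $\Theta(nd^2R^4\log n/\delta^2)$ copies are necessary and sufficient for trace-norm error $\delta$, and also for infidelity $\delta^2$.
\end{theorem}

Thus the expression in \cite{qz}, logarithm included, is the true copy complexity in the trace norm. The use of joint measurements cannot be avoided, as we explain in Section~\ref{sec:recovery}.

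The main new ingredient is geometric (Theorem~\ref{thm:packing}). Inside any Bures ball, a polynomial model has at most $(1+m)^{O(P)}$ states separated by a fixed fraction of the radius. The proof bounds the number of states by the rank of a nearly diagonal matrix, a standard device in combinatorics \cite{alon}. We obtain this matrix from a discrimination measurement, and we show that its outcome probabilities are close to polynomials whose degree does not depend on the radius. No net of the parameters is used, so a tensor network needs neither a canonical form nor bounded factors.

\subsection{Notation}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Logarithms are natural unless marked, and the constants in $O$, $\Omega$, $\Theta$ and $\lesssim$ are universal. For states $\rho,\sigma$, let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. The infidelity is $1-F^2$, and the Bures distance is the metric $b=\sqrt{2-2F}$. We have $1-F^2\le b^2$. Multiplicativity of $F$ and the Fuchs--van de Graaf inequalities \cite{watrous} give, for every $k\ge1$,
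\begin{equation}\label{eq:fvdg}
2-2e^{-k\,b(\rho,\sigma)^2/2}\le\|\rho^{\otimes k}-\sigma^{\otimes k}\|_1\le2\sqrt k\,b(\rho,\sigma).
\end{equation}

\section{Preliminaries of Structured Tomography}

\subsection{Quantum measurements}

An \emph{estimator on $N$ copies} is a positive operator-valued measure (POVM) applied to $(\rs)^{\otimes N}$, with a matrix $\wh\rho$ attached to each outcome. This includes adaptive procedures. States act on a space of arbitrary finite dimension. We count copies and place no limit on computation.

\subsection{Tensor networks and polynomial models}

The \emph{Hilbert function} of a set $\X$ of states is
\[
h_\X(L)=\dim\operatorname{span}\{\rho^{\otimes L}:\rho\in\X\}.
\]

\begin{defi}
Let $P,m,K$ be positive integers. We call $\X$ a \emph{$(P,m,K)$-model} if $h_\X(L)\le K\binom{P+mL}{P}$ for all $L\ge1$. Its \emph{complexity} is
\[
D=P\log(1+m)+\log K .
\]
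\end{defi}

Let $f$ be a matrix-valued polynomial of degree at most $m$ in $P$ real or complex variables. Then $f(\theta)^{\otimes L}$ has at most $\binom{P+mL}{P}$ coefficient matrices and lies in their span. Hence any set of states that are scalar multiples of values of $f$ is a $(P,m,1)$-model. A union of $K$ such sets is a $(P,m,K)$-model. A parametrization is not required: the states in an irreducible projective variety of dimension $P$ and degree $K$ form a $(P,1,K)$-model, because the Hilbert function of such a variety is at most $K\binom{P+L}{P}$ \cite{chardin}.

A tensor network with $m$ tensors and $P$ entries in total contracts to a polynomial of degree $m$ in those entries. A \emph{site network} has one tensor per qudit, carrying a row index and a column index of size $d$, with bonds along an arbitrary graph. A PEPO is a site network on the $q\times p$ square lattice with open boundary, where $n=qp$. We write $\X_R$ for the density matrices that are PEPOs with all bond dimensions at most $R$. This is an $(nd^2R^4,n,1)$-model.

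\subsection{Local packing numbers}

The following theorem is the only property of a model that the estimator uses.

\begin{theorem}[Dimension-free packing in the Bures distance]\label{thm:packing}
Let $\X$ be a $(P,m,K)$-model, $\sigma$ any state, $r>0$ and $0<\gamma\le1$. Suppose that $\rho_1,\dots,\rho_M\in\X$ satisfy $b(\rho_i,\sigma)\le r$ for all $i$ and $b(\rho_i,\rho_j)\ge\gamma r$ for $i\ne j$. Then
\[
M\le K^2\,(840\,m/\gamma^2)^{2P}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:packing}. The bound is uniform in $\sigma$ and $r$, including at singular points of the model and at points where the rank changes. Uniformity in $r$ is what avoids a factor $\log(1/\epsilon)$ in the copy complexity.

\subsection{Measurement settings}

Given candidate states $\sigma_1,\dots,\sigma_M$, define the comparison observables
\[
A_{ij}=O_{ij}-\tfrac12\tr\big(O_{ij}(\sigma_i+\sigma_j)\big)I,\qquad O_{ij}=\operatorname{sign}(\sigma_j-\sigma_i),
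\]
where $\operatorname{sign}(0)=0$. For $0<a\le1$, define operators on $N$ copies by
\begin{equation}\label{eq:povm}
B_i=\sum_{l=1}^M(e^{aA_{il}})^{\otimes N},\qquad Z=\sum_{i=1}^MB_i^{-1/2},\qquad
E_i=\int_0^\infty(Z+s)^{-1}B_i^{-1/2}(Z+s)^{-1}\,ds .
\end{equation}
The $E_i$ are positive and sum to $I$. The operator $B_i$ is large when the data favor some other candidate over $\sigma_i$.

\begin{lemma}[Selection]\label{lem:select}
Let $\wh\imath$ be the outcome of $\{E_i\}$ on $\rho^{\otimes N}$. For every state $\rho$ and every index $j$,
\[
\E\|\sigma_{\wh\imath}-\sigma_j\|_1\le4\|\rho-\sigma_j\|_1+21a+\frac{6\log M}{aN}.
\]
\end{lemma}

We need a number of copies linear in $\log M$, whereas the dimension-free bound of \cite{bo} is cubic. We therefore prove the lemma in Appendix~\ref{app:select}. The construction combines Scheff\'e comparisons \cite{dl}, the exponential mechanism \cite{mt} and the integral normalization of Beigi and Tomamichel \cite{bt}. The analysis follows the principle that stability implies generalization \cite{be}, and it is related to the link between privacy and gentle measurement in \cite{ar}.

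\section{Stable Recovery for Collective Measurements}\label{sec:recovery}

The estimator maintains a Bures ball that should contain $\rs$. It selects a candidate from a net of the model inside this ball, halves the radius, and repeats. This is the localization method of Le Cam and Birg\'e \cite{lecam,birge}. By Theorem~\ref{thm:packing}, every net has size $e^{O(D)}$.

\begin{theorem}[Stable recovery for all polynomial models]\label{thm:main}
Let $\X$ be a nonempty $(P,m,K)$-model of complexity $D$. For every $N\ge1$ there is an estimator $\wh\rho\in\X$ on $N$ copies such that, for every state $\rs$,
\begin{equation}\label{eq:main}
\E\,b(\wh\rho,\rs)^2\lesssim\inf_{\sigma\in\X}b(\sigma,\rs)^2+\frac DN .
\end{equation}
In particular, if $\rs\in\X$, then with probability at least $2/3$ we obtain infidelity at most $\epsilon$ from $O(D/\epsilon)$ copies, and $\|\wh\rho-\rs\|_1\le\delta$ from $O(D/\delta^2)$ copies.
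\end{theorem}

The proof is in Appendix~\ref{app:main}. The majority rule used there reduces the failure probability to $\beta$ at the cost of a factor $O(\log(1/\beta))$. The following consequences are verified in Appendix~\ref{app:models}.

\begin{corollary}\label{cor:models}
For $0<\epsilon<1$, the following numbers of copies suffice for infidelity $\epsilon$ with probability $2/3$.
\begin{enumerate}
\item[(i)] States represented by a given network of $m$ tensors with $P$ entries in total: $O(P\log(1+m)/\epsilon)$. For $\X_R$ this is $O(nd^2R^4\log(1+n)/\epsilon)$, and for MPOs it is $O(nd^2R^2\log(1+n)/\epsilon)$.
\item[(ii)] States represented by a site network with at most $P$ entries, whose graph and bond dimensions are unknown: $O(P\log(1+n)/\epsilon)$.
\item[(iii)] States obtained from $|0\rangle^{\otimes n}$ by $G$ unknown two-qubit channels at unknown positions: $O(G\log(nG)/\epsilon)$.
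\item[(iv)] Thermal states $e^{-H}/\tr(e^{-H})$, where $\|H\|\le\Lambda$ and $H$ lies in a given $P$-dimensional real space of Hermitian matrices: $O\big(P\log(2+\Lambda+\log(1/\epsilon))/\epsilon\big)$.
\item[(v)] States of rank at most $r$ on $n$ qudits: $O(d^nr/\epsilon)$.
\end{enumerate}
\end{corollary}

Part (iii) extends the nearly linear bound of \cite{zhao} from unitary gates to arbitrary channels. In (iv) the Hamiltonian need not be local, and the dependence on inverse temperature, which is absorbed in $\Lambda$, is logarithmic. Part (v) is the known optimal rate \cite{psw,pstw}.

One can also dispense with the parameter budget. Let $P(\sigma)$ be the least number of entries in a site network representing $\sigma$.

\begin{theorem}[Stable recovery without a prescribed network]\label{thm:adaptive}
For $N\ge2$ there is an estimator on $N$ copies, depending only on $n,d,N$, such that for every $n$-qudit state $\rs$,
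\[
\E\,b(\wh\rho,\rs)^2\lesssim\inf_\sigma\Big\{b(\sigma,\rs)^2+\frac{P(\sigma)\log(1+n)\log^2N}{N}\Big\},
\]
where the infimum is over all $n$-qudit states.
\end{theorem}

The proof is also in Appendix~\ref{app:models}. Our last theorem shows that the logarithm of the degree in Theorem~\ref{thm:main} cannot be removed.

\begin{theorem}[Optimality for PEPOs and noisy circuits]\label{thm:lower}
Let $n$ exceed a universal constant, and let $0<\delta\le1/4$. Suppose that $n=qp$ with $7\le q\le p$, that $d\ge2$, and that $2\le R\le2^p$. Any estimator achieving $\|\wh\rho-\rs\|_1\le\delta$ with probability at least $2/3$ for all $\rs\in\X_R$ uses
\[
N=\Omega\big(nd^2R^4\log n/\delta^2\big)
\]
copies. For states prepared by $G=n-1$ two-qubit channels at known positions along a line, $\Omega(G\log G/\delta^2)$ copies are necessary.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Infidelity $\epsilon$ implies trace-norm error at most $2\sqrt\epsilon$, so the same bounds hold for infidelity $\epsilon\le1/64$ with $\epsilon$ in place of $\delta^2$.

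\paragraph{Discussion} The hypothesis in \cite{qz} concerns single-copy measurements, and in that form it fails by a known lower bound. For a nonidentity Pauli string $\Pi$, the states $(I\pm\Pi)/2^n$ have bond dimension two and trace-norm distance one from $I/2^n$. When $\Pi$ is unknown, adaptive single-copy measurements need $2^{\Omega(n)}$ copies to distinguish these states from $I/2^n$ \cite{cchl}. Theorem~\ref{thm:main} shows that the hypothesized number of copies is nevertheless correct for collective measurements.

\section{Conclusion}

The growth of $\dim\operatorname{span}\{\rho^{\otimes L}\}$ controls the local Bures geometry of a family of states, and through it the cost of tomography. For a polynomial model, the resulting bound is the number of parameters times the logarithm of the degree, divided by the infidelity. It is optimal up to a constant for PEPOs and for low-rank states.

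The estimator searches exponentially large nets, and we make no claim of computational efficiency. It remains to identify subclasses for which the same rate can be reached efficiently. We also do not know whether the factor $\log^2N$ in Theorem~\ref{thm:adaptive} is needed.

\appendix

\section{Proof of Theorem~\ref{thm:packing}}\label{app:packing}

We first show that the trace norm grows only to second order in the Bures distance along complex lines.

\begin{lemma}\label{lem:complex}
For all states $\rho,\sigma$ and all $z\in\C$,
\[
\|\sigma+z(\rho-\sigma)\|_1\le1+2(|z|+|z|^2)\,b(\rho,\sigma)^2 .
\]
\end{lemma}

\begin{proof}
Write $b=b(\rho,\sigma)$ and $X=\sqrt\sigma$. Choose a unitary $U$ with $\tr(X^\dagger\sqrt\rho\,U)=F(\rho,\sigma)$, and put $Y=\sqrt\rho\,U-X$. Then $\|Y\|_F^2=b^2$, $\tr(X^\dagger Y)=-b^2/2$ and $\rho=(X+Y)(X+Y)^\dagger$. Expanding gives
\[
\sigma+z(\rho-\sigma)=(X+zY)(X+\bar zY)^\dagger+(z-z^2)YY^\dagger .
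\]
Both $X+zY$ and $X+\bar zY$ have squared Frobenius norm $1+b^2(|z|^2-\operatorname{Re}z)$. By Cauchy--Schwarz, this number bounds the trace norm of the first term. The second term has trace norm $|z-z^2|b^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
Assume $M\ge2$. Since $b\le\sqrt2$ always, we may also assume $r\le\sqrt2$.

\emph{Step 1: discriminating the states.} Put $k=\lceil4\gamma^{-2}r^{-2}\log(2M)\rceil$, so that $kr^2\le6\gamma^{-2}\log(2M)$. For $i\ne j$,
\[
F(\rho_i^{\otimes k},\rho_j^{\otimes k})\le e^{-k\gamma^2r^2/2}\le\frac1{4M^2}.
\]
Lemma~\ref{lem:bk} in Appendix~\ref{app:aux} gives a POVM $\{T_i\}$ on $k$ copies such that the polynomials $g_i(\rho)=\tr(T_i\rho^{\otimes k})$ satisfy
\begin{equation}\label{eq:nearid}
\sum_{i,j}|g_i(\rho_j)-\delta_{ij}|=2\sum_{i\ne j}g_i(\rho_j)\le\frac12 .
\end{equation}

\emph{Step 2: lowering the degree.} Let $f_i$ be the Taylor polynomial of $g_i$ at $\sigma$, in the entries of $\rho$, of degree
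\[
L=\lceil107\gamma^{-2}\log(2M)\rceil .
\]
Fix $i,j$ and write $g_i(\sigma+z(\rho_j-\sigma))=\sum_lc_lz^l$. Then $g_i(\rho_j)=\sum_lc_l$ and $f_i(\rho_j)=\sum_{l\le L}c_l$. On the circle $|z|=2$, Lemma~\ref{lem:complex} gives
\[
|g_i(\sigma+z(\rho_j-\sigma))|\le\|\sigma+z(\rho_j-\sigma)\|_1^k\le e^{12kr^2}.
\]
By Cauchy's estimate, $|c_l|\le2^{-l}e^{12kr^2}$. Since $107\log2>74$ and $12kr^2\le72\gamma^{-2}\log(2M)$,
\[
|f_i(\rho_j)-g_i(\rho_j)|\le2^{-L}e^{12kr^2}\le\frac1{4M^2}.
\]
Together with \eqref{eq:nearid}, this gives $\sum_{i,j}|f_i(\rho_j)-\delta_{ij}|\le3/4$. Hence the matrix $(f_i(\rho_j))_{i,j}$ is invertible.

\emph{Step 3: counting dimensions.} On matrices of trace one, each $f_i$ is a linear function of $\rho^{\otimes L}$, because terms of lower degree can be multiplied by powers of $\tr(\rho)$. Therefore $\rho_1^{\otimes L},\dots,\rho_M^{\otimes L}$ are linearly independent, and
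\[
M\le h_\X(L)\le K\binom{P+mL}{P}\le Ke^P(1+mL/P)^P .
\]
We have $mL/P\le xy$ with $x=108m/\gamma^2$ and $y=\log(2M)/P$. The inequality $1+xy\le(1+2x)e^{y/2}$ now yields $M\le K(e(1+2x))^P\sqrt{2M}$. Thus
\[
M\le2K^2(217\,e\,m/\gamma^2)^{2P}\le K^2(840\,m/\gamma^2)^{2P}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:select}}\label{app:select}

\begin{proof}
Put $\eta=\|\rho-\sigma_j\|_1$ and $\Delta_i=\|\sigma_i-\sigma_j\|_1$. The observables satisfy $A_{il}=-A_{li}$ and $\|A_{il}\|\le2$, and each has spectrum in an interval of length $2$. Since $\tr(\sigma_jA_{ij})=\Delta_i/2$,
\begin{equation}\label{eq:means}
\tr(\rho A_{ij})\ge\Delta_i/2-\eta,\qquad\tr(\rho A_{ji})\le\eta .
\end{equation}

\emph{Step 1: a dilation of the measurement.} We use the identities
\begin{equation}\label{eq:integrals}
\int_0^\infty\frac{u^{1/2}}{(\lambda+u)^2}\,du=\int_0^\infty\frac{\lambda u^{-1/2}}{(\lambda+u)^2}\,du=\frac{\pi}{2\sqrt\lambda}\qquad(\lambda>0).
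\end{equation}
Let $\mathcal H$ be the space of $N$ copies and $\mathcal K=L^2((0,\infty);\C^M\otimes\mathcal H)$. Define $V:\mathcal H\to\mathcal K$ and $J:\mathcal H\to L^2((0,\infty);\mathcal K)$ by
\[
(Vx)(u)_i=\sqrt{2/\pi}\;u^{1/4}(B_i+u)^{-1}x,\qquad(Jx)(s)=V(Z+s)^{-1}x .
\]
Then $V^\dagger V=Z$, the map $J$ is an isometry, and measuring the index $i$ after $J$ implements \eqref{eq:povm}. Let $\omega=J\rho^{\otimes N}J^\dagger$. Below, an operator $\bigoplus_iX_i$ on $\C^M\otimes\mathcal H$ acts trivially on the variables $u$ and $s$.

\emph{Step 2: the dilation depends weakly on each copy.} Fix a copy $t$. Define $B_i'$ by replacing the $t$-th tensor factor in every term of $B_i$ by $I$, and define $Z',V',J'$ from the $B_i'$ as above. We claim that
\begin{equation}\label{eq:stable}
\|J-J'\|\le2\sinh a\le2.5a .
\end{equation}
Since $e^{-2a}B_i\preceq B_i'\preceq e^{2a}B_i$, the singular values of $Y_i=B_i^{-1/2}B_i'^{\,1/2}$ lie in $[e^{-a},e^a]$. Hence $C_i=Y_i-(Y_i^\dagger)^{-1}$ has norm at most $2\sinh a$, and $B_i'-B_i=B_i^{1/2}C_iB_i'^{\,1/2}$. The resolvent identity gives
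\[
(B_i+u)^{-1}-(B_i'+u)^{-1}=(B_i+u)^{-1}B_i^{1/2}\,C_i\,B_i'^{\,1/2}(B_i'+u)^{-1}.
\]
Put $W=V-V'$. Using $\|(B_i+u)^{-1}B_i^{1/2}\|\le1/(2\sqrt u)$ and \eqref{eq:integrals},
\[
\|Wx\|^2\le\frac2\pi\sinh^2\!a\,\sum_i\int_0^\infty u^{-1/2}\|B_i'^{\,1/2}(B_i'+u)^{-1}x\|^2\,du=\sinh^2\!a\;\|V'x\|^2 .
\]
Exchanging the roles of $B_i$ and $B_i'$ also gives $\|Wx\|\le\sinh a\,\|Vx\|$.

Now let $Q=(Z+s)^{-1}$ and $Q'=(Z'+s)^{-1}$. From $Z-Z'=V^\dagger W+W^\dagger V'$ we obtain
\[
VQ-V'Q'=(I-VQV^\dagger)WQ'-(VQW^\dagger)V'Q' .
\]
Here $0\preceq VQV^\dagger\preceq I$, and $\|VQW^\dagger\|=\|WQV^\dagger\|\le\sinh a\,\|VQV^\dagger\|\le\sinh a$. Therefore
\[
\|(VQ-V'Q')x\|\le2\sinh a\,\|V'Q'x\| .
\]
Squaring and integrating over $s$ proves \eqref{eq:stable}, because $J'$ is an isometry.

\emph{Step 3: expectations after the measurement.} Let $A^{(t)}$ denote $A$ acting on copy $t$, and put
\[
X_t=\bigoplus_i\big(A_{ij}^{(t)}-\tr(\rho A_{ij})I\big),\qquad\|X_t\|\le2 .
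\]
The map $J'$ acts as the identity on copy $t$. In $\omega'=J'\rho^{\otimes N}J'^\dagger$, that copy is thus in the state $\rho$ and in tensor product with everything else, so $\tr(\omega'X_t)=0$. By \eqref{eq:stable}, $\|\omega-\omega'\|_1\le5a$, and hence $|\tr(\omega X_t)|\le10a$. With \eqref{eq:means}, this gives
\begin{equation}\label{eq:gen}
\tr\Big(\omega\bigoplus_iA_{ij}^{(t)}\Big)\ge\tfrac12\E\Delta_{\wh\imath}-\eta-10a .
\end{equation}

\emph{Step 4: the selected candidate has a small penalty.} Let $\Gamma=\bigoplus_iB_i^{1/2}$. By \eqref{eq:integrals}, $V^\dagger\Gamma V=MI$. Since $Z\succeq B_j^{-1/2}$, it follows that
\[
J^\dagger\Gamma J=MZ^{-1}\preceq MB_j^{1/2}.
\]
Hoeffding's lemma and \eqref{eq:means} give $\tr(\rho^{\otimes N}B_j)\le Me^{N(a\eta+a^2/2)}$. Jensen's inequality then gives
\[
\tr(\omega\log\Gamma)\le\log M+\tfrac12\log\tr(\rho^{\otimes N}B_j)\le\tfrac32\log M+\tfrac{aN}2\big(\eta+\tfrac a2\big).
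\]
On the other hand, $B_i\succeq\exp(a\sum_tA_{ij}^{(t)})$, and the logarithm is operator monotone. By \eqref{eq:gen},
\[
\tr(\omega\log\Gamma)\ge\tfrac{aN}2\big(\tfrac12\E\Delta_{\wh\imath}-\eta-10a\big).
\]
Comparing the last two inequalities proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Set $\gamma=1/4000$.

\begin{lemma}[Halving the radius]\label{lem:halve}
Let $\X$ be a model of complexity $D$, $\mu$ a state, $0<r\le2$, and $t\ge1$ an integer. There is a measurement on $O(tD/r^2)$ copies with output $\mu'\in\X\cup\{\mu\}$ such that:
\begin{enumerate}
\item[(a)] $b(\mu',\mu)\le2r$ always;
\item[(b)] if $b(\mu,\rs)\le r$ and $b(\sigma,\rs)\le\gamma r$ for some $\sigma\in\X$, then $b(\mu',\rs)\le r/2$ with probability at least $1-e^{-t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If no state of $\X$ is within $2r$ of $\mu$, output $\mu$. Otherwise let $\sigma_1,\dots,\sigma_M$ be a maximal $\gamma r$-separated set of such states. Theorem~\ref{thm:packing} gives $\log M=O(D)$. The output will be one of these states, so (a) holds. Under the assumptions of (b), $\sigma$ is within $2r$ of $\mu$, and so $b(\sigma_j,\rs)\le2\gamma r$ for some $j$.

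Put $k=\lceil200/r^2\rceil\le204/r^2$. By \eqref{eq:fvdg},
\[
\|(\rs)^{\otimes k}-\sigma_j^{\otimes k}\|_1\le58\gamma,
\qquad
\|\sigma_i^{\otimes k}-\sigma_j^{\otimes k}\|_1>1\ \text{ whenever }b(\sigma_i,\sigma_j)\ge r/10 .
\]
Apply Lemma~\ref{lem:select} to the candidates $\sigma_i^{\otimes k}$, with $a=1/200$ and $1+\lceil15000\log M\rceil$ blocks of $k$ copies. Its right-hand side is at most $0.058+0.105+0.08<1/4$. By Markov's inequality, $b(\sigma_{\wh\imath},\sigma_j)<r/10$ with probability at least $3/4$.

Repeat this $8t$ times. Output a result that is within $r/5$ of more than half of the results, or the first result if there is none. By Hoeffding's inequality, with probability at least $1-e^{-t}$ more than half of the results are within $r/10$ of $\sigma_j$. In that event a qualifying result exists, and every qualifying result is within $3r/10$ of $\sigma_j$. Hence $b(\mu',\rs)\le3r/10+2\gamma r\le r/2$.
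\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r_s=2^{1-s}$ and choose any $\mu_0\in\X$. For $s=0,\dots,S-1$, apply Lemma~\ref{lem:halve} on fresh copies, with center $\mu_s$, radius $r_s$ and $t_s=2(S-s)$, to obtain $\mu_{s+1}$. Output $\wh\rho=\mu_S$. The number of copies used is
\[
O\Big(D\sum_{s<S}(S-s)4^s\Big)\le C D\,4^S
\]
for a universal $C$. Choose the largest $S\ge0$ with $CD4^S\le N$, or $S=0$ if there is none. In both cases $r_S^2\lesssim D/N$.

Fix $\sigma\in\X$ and put $\eta=b(\sigma,\rs)$. Let $\tau$ be the first index $s$ at which one of the following holds:
\begin{equation}\label{eq:stop}
s=S,\qquad\eta>\gamma r_s,\qquad b(\mu_{s+1},\rs)>r_{s+1}.
\end{equation}
Then $b(\mu_\tau,\rs)\le r_\tau$. By (a), $b(\wh\rho,\rs)\le r_\tau+2\sum_{s\ge\tau}r_s\le5r_\tau$. If $s<S$ and $\eta\le\gamma r_s$, then (b) gives $\Prob(\tau=s)\le e^{-t_s}$. Consequently,
\begin{equation}\label{eq:risk}
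\E r_\tau^2\le r_S^2+\frac{\eta^2}{\gamma^2}+\sum_{s<S}e^{-t_s}r_s^2 .
\end{equation}
The sum is at most $r_S^2\sum_{l\ge1}(4/e^2)^l\lesssim r_S^2$. The estimator does not depend on $\sigma$, so taking the infimum proves \eqref{eq:main}. The remaining claims follow from Markov's inequality, $1-F^2\le b^2$ and \eqref{eq:fvdg}.
\end{proof}

\section{Proof of Corollary~\ref{cor:models} and Theorem~\ref{thm:adaptive}}\label{app:models}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
(i) These states form a $(P,m,1)$-model.

(ii) Describe a network by listing each bond of dimension $R_e\ge2$ exactly $R_e$ times. A sum of integers that are all at least $2$ is at most their product, so the list has length at most $P$. There are therefore at most $(1+\binom n2)^P\le(1+n)^{2P}$ networks. Their union is a model with $D\le3P\log(1+n)$.

(iii) A two-qubit channel is linear in the $256$ entries of its Choi matrix, and there are at most $n^{2G}$ choices of positions. This gives a $(256G,G,n^{2G})$-model.

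(iv) Let $g$ be the degree-$\ell$ Taylor polynomial of $e^{-x/2}$ at $0$, and let $0<\zeta<1$. For $|x|\le\Lambda$,
\[
|g(x)e^{x/2}-1|\le e^\Lambda\frac{(\Lambda/2)^{\ell+1}}{(\ell+1)!}\le\zeta
\]
for some $\ell=O(1+\Lambda+\log(1/\zeta))$. Hence $\|g(H)-e^{-H/2}\|_F\le\zeta\|e^{-H/2}\|_F$. After normalization to unit Frobenius norm, these two matrices differ by at most $2\zeta$. By Uhlmann's theorem \cite{watrous}, the thermal state is within Bures distance $2\zeta$ of the state proportional to $g(H)^2$. States of the latter form make up a $(P,2\ell,1)$-model. Apply \eqref{eq:main} with $\zeta$ a small constant multiple of $\sqrt\epsilon$.

(v) Write $\rho=YY^\dagger$ with $Y\in\C^{d^n\times r}$. This is quadratic in $2d^nr$ real variables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Run the iteration of Appendix~\ref{app:main} from any state, with $S=\lceil\log_2N\rceil$ and $t_s=\lceil\log N\rceil$. At step $s$ use the model in Corollary~\ref{cor:models}(ii) with budget
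\[
P_s=\Big\lfloor\frac{cNr_s^2}{\log(1+n)\log^2N}\Big\rfloor ,
\]
and keep the current center if this model is empty. For a small universal $c$, each step uses at most $N/S$ copies.

Fix a state $\sigma$, and add the condition $P_s<P(\sigma)$ to \eqref{eq:stop}. As long as this condition fails, $\sigma$ belongs to the model in use. So \eqref{eq:risk} holds with the additional term $P(\sigma)\log(1+n)\log^2N/(cN)$. Both $r_S^2$ and the sum in \eqref{eq:risk} are $O(1/N)$, which completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
\emph{Step 1: the hard states.} Put $\ell=\lfloor\log_2(R-1)\rfloor$, $A=2^{4\ell}\ge(R/2)^4$, $d'=\lfloor d/2\rfloor$ and $\theta=4\delta\le1$. Call a site $(5i,5j)$ \emph{active} if $i,j\ge1$, $5i+2\le q$ and $5j+1\le p$. The number of active sites is
\[
w=\lfloor(q-2)/5\rfloor\,\lfloor(p-1)/5\rfloor\ge n/110 .
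\]
An \emph{address} $x=(x_1,\dots,x_4)\in(\{0,1\}^\ell)^4$ is stored in the computational basis, with $x_i$ on the first $\ell$ sites of row $i$. For each address $x$ and active site $v$, draw an independent Haar unitary $U_{x,v}\in U(d')$. Using the first $2d'$ levels of each active site, define
\[
W_x=\bigotimes_v\begin{pmatrix}0&U_{x,v}\\U_{x,v}^\dagger&0\end{pmatrix},\qquad
\rho_U=\frac1A\sum_x|x\rangle\langle x|\otimes\frac{I+\theta W_x}{(2d')^w},
\]
with all remaining sites in the state $|0\rangle$. Each $W_x$ is a traceless Hermitian unitary, so $\rho_U$ is a state. Let $\rho_0$ be the product state obtained by setting $\theta=0$.

We check that $\rho_U\in\X_R$. For $i=1,\dots,4$, give color $i$ to all edges along rows and columns whose index is $i$ modulo $5$. At each active site, give color $1$ to the edge on its right and color $4$ to the edge on its left. Give color $2$ to the two consecutive edges below it, and color $3$ to the two consecutive edges above it. No edge is colored twice, each color class is connected, and each active site meets all four colors.

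Let colored edges carry an index in $\{0,1\}^\ell$, and let the other edges have dimension one. Let each tensor vanish unless its incident edges of equal color carry equal indices. The contraction is then a sum over addresses, with $x_i$ on the edges of color $i$. An active site sees all of $x$ and supplies its factor of $W_x$. An address site in row $i$ sees $x_i$ and supplies the projector onto its bit. Every other site supplies $|0\rangle\langle0|$. Up to a scalar, this represents $\rho_U-\rho_0$ with bond dimension $2^\ell$. Adding $\rho_0$ by a direct sum of tensors gives bond dimension at most $2^\ell+1\le R$.

\emph{Step 2: small balls have small probability.} Fix one choice $U'$ of the unitaries, and put
\[
\kappa_x=\frac{\tr(W_xW_x')}{(2d')^w}=\prod_v\frac{\operatorname{Re}\tr(U_{x,v}^\dagger U_{x,v}')}{d'} .
\]
These variables are independent. Fix $x$, let $V_v=U_{x,v}^\dagger U_{x,v}'$, and set $Y_{v,i}=1-(\operatorname{Re}V_v(i,i))^2$. By Cauchy--Schwarz,
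\[
\kappa_x^2\le\prod_v\Big(1-\frac1{d'}\sum_iY_{v,i}\Big)\le\exp\Big(-\frac1{d'}\sum_{v,i}Y_{v,i}\Big).
\]

Expose the columns of the Haar unitary $V_v$ in order. Given the earlier columns, column $i$ is uniform on the unit sphere of a real space of dimension $2\alpha_i+1$, where $\alpha_i=d'-i+\frac12$. Hence $Y_{v,i}$ conditionally dominates a $\mathrm{Beta}(\alpha_i,\frac12)$ variable, which in turn dominates a $\mathrm{Beta}(\alpha_i,1)$ variable. Its conditional distribution function is thus at most $y^{\alpha_i}$. For $\lambda=wd'$, the conditional expectation of $e^{-\lambda Y_{v,i}}$ is therefore at most
\[
\Gamma(\alpha_i+1)\lambda^{-\alpha_i}\le w^{-\alpha_i},
\]
where $\Gamma$ now denotes the Gamma function. Since $\sum_i\alpha_i=d'^2/2$, Markov's inequality gives
\[
\Prob(\kappa_x\ge1/4)\le\Prob\Big(\sum_{v,i}Y_{v,i}\le d'\log16\Big)\le(256/w)^{wd'^2/2}.
\]

Because $\|W_x-W_x'\|\le2$, we have $\|W_x-W_x'\|_1\ge\|W_x-W_x'\|_F^2/2$, and so
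\[
\|\rho_U-\rho_{U'}\|_1\ge\theta\Big(1-\frac1A\sum_x\kappa_x\Big).
\]
If this distance is at most $\theta/2$, then $\kappa_x\ge1/4$ for at least $A/3$ addresses. Any two states within $\delta$ of a common matrix are within $\theta/2$ of each other. A union bound over sets of addresses now shows that, for large $n$ and every matrix $\sigma$,
\begin{equation}\label{eq:ball}
\Prob_U(\|\rho_U-\sigma\|_1\le\delta)\le\beta:=2^A(256/w)^{Awd'^2/6}\le e^{-cAwd^2\log w},
\end{equation}
where $c>0$ is universal.

\emph{Step 3: the number of copies.} Given an estimator, let $T_U$ be the POVM element of the event $\|\wh\rho-\rho_U\|_1\le\delta$. On input $\rho_0^{\otimes N}$ the output is independent of $U$, so \eqref{eq:ball} gives $\E_U\tr(T_U\rho_0^{\otimes N})\le\beta$. The state $\rho_0$ is maximally mixed on a subspace containing the support of $\rho_U$, and $\tr(\rho_U^2)=(1+\theta^2)\tr(\rho_0^2)$. Cauchy--Schwarz on the $N$-th tensor power of this subspace, with $0\preceq T_U\preceq I$, yields
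\[
\tr(T_U\rho_U^{\otimes N})^2\le(1+\theta^2)^N\tr(T_U\rho_0^{\otimes N}).
\]
Averaging over $U$ gives $4/9\le\beta e^{16N\delta^2}$. Hence $N=\Omega(Awd^2\log w/\delta^2)$, which is the claim for PEPOs.

For circuits, apply Steps 2 and 3 with $A=1$, $d=2$ and $w=n$. The states are local unitary rotations of $(I+\theta\sigma_z^{\otimes n})/2^n$, which is prepared as follows. Put qubit $1$ in the state $(I+\theta\sigma_z)/2$. For $v=1,\dots,n-1$, read the bit $y$ on qubit $v$, replace it by a uniform bit $y'$, and write $y\oplus y'$ on qubit $v+1$. The initial preparation and the local rotations can be absorbed into these $n-1$ channels.
\end{proof}

\section{Auxiliary Materials}\label{app:aux}

\begin{lemma}[Barnum and Knill \cite{bk}]\label{lem:bk}
For any states $\rho_1,\dots,\rho_M$ there is a POVM $\{T_i\}_{i=1}^M$ with
\[
\sum_{i\ne j}\tr(T_i\rho_j)\le\sum_{i\ne j}F(\rho_i,\rho_j).
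\]
\end{lemma}

\begin{proof}
We recall the argument of \cite{mont}. Let $X=[\sqrt{\rho_1}\ \cdots\ \sqrt{\rho_M}]$ and $\Sigma=XX^\dagger$. Put $T_i=\Sigma^{-1/2}\rho_i\Sigma^{-1/2}$, completed arbitrarily on the kernel of $\Sigma$. Let $H=X^\dagger X$, and let $H_0$ be its block-diagonal part. The $(i,j)$ block of $\sqrt H=X^\dagger\Sigma^{-1/2}X$ has squared Frobenius norm $\tr(T_i\rho_j)$. By the Powers--St\o rmer inequality \cite{watrous},
\[
\sum_{i\ne j}\tr(T_i\rho_j)\le\|\sqrt H-\sqrt{H_0}\|_F^2\le\|H-H_0\|_1\le\sum_{i\ne j}\|\sqrt{\rho_i}\sqrt{\rho_j}\|_1 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{haah} J. Haah, A. W. Harrow, Z. Ji, X. Wu and N. Yu. Sample-optimal tomography of quantum states. \emph{IEEE Trans. Inf. Theory} 63, 2017.
\bibitem{ow} R. O'Donnell and J. Wright. Efficient quantum tomography. \emph{STOC}, 2016.
\bibitem{yuen} H. Yuen. An improved sample complexity lower bound for (fidelity) quantum state tomography. \emph{Quantum} 7, 2023.
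\bibitem{psw} A. Pelecanos, J. Spilecki and J. Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. Preprint, 2025.
\bibitem{pstw} A. Pelecanos, J. Spilecki, E. Tang and J. Wright. Mixed state tomography reduces to pure state tomography. Preprint, 2025.
\bibitem{cramer} M. Cramer et al. Efficient quantum state tomography. \emph{Nat. Commun.} 1, 2010.
\bibitem{zhao} H. Zhao, L. Lewis, I. Kannan, Y. Quek, H.-Y. Huang and M. C. Caro. Learning quantum states and unitaries of bounded gate complexity. \emph{PRX Quantum} 5, 2024.
\bibitem{qin24} Z. Qin, C. Jameson, Z. Gong, M. B. Wakin and Z. Zhu. Quantum state tomography for matrix product density operators. \emph{IEEE Trans. Inf. Theory} 70, 2024.
\bibitem{review} Z. Qin, M. B. Wakin and Z. Zhu. Statistical and algorithmic foundations of probing quantum systems with compressive measurements: a review. arXiv:2605.27191.
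\bibitem{qz} Z. Qin and Z. Zhu. Quantum state tomography for tensor networks in two dimensions. arXiv:2509.16852.
\bibitem{fanizza} M. Fanizza, N. Galke, J. Lumbreras, C. Rouz\'e and A. Winter. Learning finitely correlated states: stability of the spectral reconstruction. arXiv:2312.07516.
\bibitem{hu} F. Hu et al. Learning and generating mixed states prepared by shallow channel circuits. arXiv:2604.01197.
\bibitem{zk} Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
\bibitem{bo} C. B\u adescu and R. O'Donnell. Improved quantum data analysis. \emph{STOC}, 2021.
\bibitem{gj} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.} 18, 1995.
\bibitem{dl} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
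\bibitem{alon} N. Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.} 18, 2009.
\bibitem{watrous} J. Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.
\bibitem{chardin} M. Chardin. Une majoration de la fonction de Hilbert et ses cons\'equences pour l'interpolation alg\'ebrique. \emph{Bull. Soc. Math. France} 117, 1989.
\bibitem{mt} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{bt} S. Beigi and M. Tomamichel. Lower bounds on error exponents via a new quantum decoder. \emph{IEEE Trans. Inf. Theory} 70, 2024.
\bibitem{be} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.} 2, 2002.
\bibitem{ar} S. Aaronson and G. N. Rothblum. Gentle measurement of quantum states and differential privacy. \emph{STOC}, 2019.
\bibitem{lecam} L. Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 1973.
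\bibitem{birge} L. Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 1983.
\bibitem{cchl} S. Chen, J. Cotler, H.-Y. Huang and J. Li. Exponential separations between learning with and without quantum memory. \emph{FOCS}, 2021.
\bibitem{bk} H. Barnum and E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. \emph{J. Math. Phys.} 43, 2002.
\bibitem{mont} A. Montanaro. Pretty simple bounds on quantum state discrimination. arXiv:1908.08312.
\end{thebibliography}

\end{document}
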